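\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\fil}{{\bullet}}

\title{\textbf{Greedy Nim with Slightly Unequal Stones\\ Is PSPACE-Complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Greedy Nim and $k$-Bounded Greedy Nim when the stones have weights and every move must be made in the heaviest heap (the leftmost one in a tie).
Fix $k\geq 2$, possibly infinite, a bound $h\geq 3$ on the number of stones per heap, and a bound $\rho$ on the ratio between the weights of two stones.
We prove that, in both normal and mis\`ere play, the winner can be found in polynomial time if $\rho<(h-1)/(h-2)$, and that the problem is PSPACE-complete otherwise.
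Without the bounds $h$ and $\rho$, it remains PSPACE-complete when the stones within each heap are identical.
We also show that every subtraction game and every octal game, played on weighted heaps under the same rule, is PSPACE-complete unless the parity of its length is independent of the play.
\end{abstract}

\section{Introduction}

In an \emph{impartial game}, two players move alternately, the same moves are open to both, and nothing is hidden or left to chance.
The player who has no move loses in \emph{normal play} and wins in \emph{mis\`ere play}.
The basic example is Nim, in which a move takes any positive number of stones from one heap.
Bouton~\cite{bouton} solved it under both conventions.

Greedy Nim, due to Albert and Nowakowski~\cite{an}, forces every move to be made in a largest heap.
In normal play, the second player wins a nonempty position exactly when the number of largest heaps is even.
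Xu and Zhu~\cite{xz} solved $k$-Bounded Greedy Nim, where a move takes at most $k$ stones.
Omiya, Yoshinaka and Shinohara~\cite{oys} then solved the mis\`ere versions of both games.
In all four cases the winner can be found in linear time.

As Omiya et al.\ point out, the greedy rule prevents a position from being treated as a sum of independent heaps, so tools such as mis\`ere quotients~\cite{ps} do not apply.
The simplicity of the four solutions nevertheless suggests looking for a general theory behind them: an efficient way to combine simple games that must be played in order of priority.
We show that no such method exists unless $\mathrm{P}=\mathrm{PSPACE}$.
To separate the priority of a heap from its moves, we give each stone a weight and require the players to move in the heaviest heap.
The moves within a heap are still those of Nim, and equal weights give back the games above.

Several other ways of combining easy games are known to be hard.
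Morris~\cite{morris} proved this for disjunctive sums of partizan games, and Burke, Ferland and Teng~\cite{bft} for sums of two positions of Undirected Geography.
Ordered joins~\cite{gt} include poset games, which are PSPACE-complete by a theorem of Grier~\cite{grier}.
Burke and George~\cite{bg} gave a PSPACE-complete version of Nim on graphs.
In those games the players choose where to move.
In ours the heap is dictated, and the heaps interact only through the order of turns.
The closest tractable relative is Tower Nim, studied alongside Greedy Nim by Bovee, Burke and Tennenhouse~\cite{bbt}.
There each heap is exhausted before the next is touched, which is the special case of our game with very heavy bottom stones of well-separated weights.

In this paper, we determine the complexity of weighted $k$-Bounded Greedy Nim, under both conventions, for every fixed $k$, every fixed bound on the heap size and every fixed bound on the ratio of weights (Theorem~\ref{thm:main}).
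For example, let all stones weigh between $100$ and $101$ grams.
Greedy Nim is then solvable in polynomial time on heaps of at most $101$ stones, and PSPACE-complete on heaps of at most $102$ stones.
If weights may differ by a factor of two, three stones per heap suffice for hardness.
We also prove hardness for heaps of identical coins, with no bound on heap sizes or denominations (Theorem~\ref{thm:coins}).
Finally, we classify the weighted greedy versions of all subtraction games and all octal games (Theorem~\ref{thm:octal}).

\section{Preliminaries}

\subsection{Position}

A \emph{heap} is a finite sequence of positive integers, which are the weights of its stones from bottom to top.
Its \emph{size} is the number of stones, and its \emph{weight} is the sum of their weights.
A \emph{position} is a finite sequence of heaps, read from left to right.
If several heaps have the maximum weight, \emph{the heaviest heap} means the leftmost of them.
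The \emph{ratio} of a nonempty position is the largest weight of a stone divided by the smallest.

As an input to an algorithm, a position is given by listing every stone.
All weights produced by our reductions are polynomially bounded, so it does not matter whether they are written in unary or in binary.

\subsection{N-Position and P-Position}

Under a given convention, a position is an \emph{N-position} if the player to move can force a win, and a \emph{P-position} otherwise.
This classification is its \emph{outcome}.
The complexity of a game means the complexity of computing the outcome.
In all games of this paper every move removes a stone, so depth-first search computes the outcome in polynomial space.
To prove PSPACE-completeness, it therefore suffices to prove hardness.
We reduce from the following problem.

\begin{theorem}[\cite{sm}]\label{thm:qbf}
It is PSPACE-complete to decide the truth of a formula
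\[
\Phi=\exists x_1\,\forall x_2\,\exists x_3\cdots\exists x_n\ \varphi,
\]
where $n$ is odd and $\varphi$ is in conjunctive normal form.
\end{theorem}

By adding dummy variables, we may assume that $x_n$ does not occur in $\varphi$.

\section{Weighted $k$-Bounded Greedy Nim}

\subsection{The Rule of Weighted $k$-Bounded Greedy Nim}

Fix $k\in\{1,2,\dots\}\cup\{\infty\}$.
A move removes at least one and at most $k$ stones from the top of the heaviest heap.
The case $k=\infty$ is weighted Greedy Nim.
When all stones have the same weight, we speak of the \emph{ordinary} game.

For example, let $k\geq2$ and consider the heaps $(5)$ and $(2,2)$ in normal play.
The first player must take the single stone, and the second player takes the other two.
So this is a P-position, although the ordinary position with sizes $1$ and $2$ is an N-position.

\subsection{Complexity of Weighted $k$-Bounded Greedy Nim}

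We need the following special case of the known solutions.

\begin{theorem}[\cite{an,xz,oys}]\label{thm:known}
Let $2\leq k\leq\infty$.
Suppose that the largest size $M\geq1$ in an ordinary position occurs $\alpha\geq3$ times.
In normal play, and in mis\`ere play with $M\geq2$, it is a P-position if and only if $\alpha$ is even.
In mis\`ere play with $M=1$, it is a P-position if and only if $\alpha$ is odd.
\end{theorem}

Weights do not matter when the heaps are small enough.

\begin{fact}\label{fact:order}
Suppose that a position has ratio at most $\rho$.
If $j\rho<j+1$, then a heap of size at most $j$ is lighter than every heap of size greater than $j$.
Hence, if all sizes are at most $M$ and $(M-1)\rho<M$, then the heaviest heap is always a largest heap, and the outcome is that of the ordinary position with the same sizes.
\end{fact}

Our main result locates the exact point at which weights make the game hard.

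\begin{theorem}\label{thm:main}
Fix $1\leq k\leq\infty$, an integer $h\geq1$, a rational number $\rho\geq1$, and either normal or mis\`ere play.
Consider weighted $k$-Bounded Greedy Nim on positions of ratio at most $\rho$ whose heaps have size at most $h$.
\begin{itemize}
\item If $k\geq2$, $h\geq3$ and $\rho\geq\dfrac{h-1}{h-2}$, the game is PSPACE-complete.
\item In all other cases, the outcome can be computed in polynomial time.
\end{itemize}
\end{theorem}

Section~\ref{sec:board} introduces an auxiliary board game, and Section~\ref{sec:formula} encodes a formula in it.
Section~\ref{sec:hard} turns the board into heaps and proves the first statement.
Section~\ref{sec:affine} gives two lemmas, from which Section~\ref{sec:easy} derives the second statement.

\subsubsection{Boards}\label{sec:board}

\begin{definition}[board]
A \emph{board} is a finite set of \emph{cells}, linearly ordered from high to low and partitioned among \emph{pieces}.
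Each piece has one, two or three cells and starts on the highest of them.
The player to move must move the piece on the highest occupied cell.
If this is the lowest cell of the piece, the piece leaves the board.
Otherwise the player chooses one of the following:
\begin{itemize}
\item a \emph{step}, which takes the piece to its next lower cell;
\item a \emph{skip}, which takes it past that cell, either to a still lower cell of its own or off the board.
\end{itemize}
\end{definition}

A piece with three cells has two conceivable skips from its highest cell.
We allow the rules to provide either one or both, and our arguments apply to every such choice.

A cell is \emph{visited} if a move is made from it, and the player who makes this move \emph{owns} it.
Cells are visited in descending order, and their owners alternate.

\subsubsection{The Board of a Formula}\label{sec:formula}

Let $\Phi$ be as in Theorem~\ref{thm:qbf}.
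We write $C$ for a clause and $o$ for an occurrence of a literal in a clause.
A \emph{label} is a clause or an occurrence, and we identify the labels with $1,\dots,r$.
The board is divided into rows $3,2,1,0$, from high to low.
Each piece has one cell in each of the rows listed below.

\begin{center}
\begin{tabular}{lll}
\hline
Pieces & Rows & Label\\
\hline
$X_1,\dots,X_n$ and $Y$ & $3,2$ & none\\
$U_o$, for each occurrence $o$ & $3,2,1$ & $o$\\
$V_o$, for each occurrence $o$ & $3,2,1$ & the clause containing $o$\\
$D_\ell$, for each label $\ell$ & $2,1$ & $\ell$\\
$T_0,T_1,\dots,T_r$ and $T_*$ & $2,1,0$ & none\\
$Z$ & $1,0$ & none\\
\hline
\end{tabular}
\end{center}

We list each row from high to low, naming a cell by its piece.
Each symbol $\fil$ is a new piece with one cell, called a \emph{filler}.
Products denote concatenation, always in the same order of indices.
\begin{align*}
\text{Row 3:}\quad & X_1X_2\cdots X_n\ \prod_o(\fil\,U_o\,\fil\,V_o)\ Y\\
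\text{Row 2:}\quad & \prod_C(\fil\,D_C)\ \prod_{i=1}^n(X_i\,G_i)\ \prod_o(U_oV_o\,\fil)\ K\ Y\ T_r\,\fil\,T_{r-1}\,\fil\cdots\fil\,T_0\,T_*\\
\text{Row 1:}\quad & J\ Z\ T_0\ T_1B_1\ T_2B_2\cdots T_rB_r\ T_*\\
\text{Row 0:}\quad & Z\ T_0\,T_1\cdots T_r\,T_*\ \fil\,\fil\,\fil
\end{align*}
The block $G_i$ consists of a pair $D_o\,\fil$ for each positive occurrence $o$ of $x_i$, and a pair $\fil\,D_o$ for each negative occurrence.
The block $B_\ell$ consists of the row-1 cells of the pieces with label $\ell$, in any order.

There are two versions of the board.
In the \emph{core board}, the blocks $J$ and $K$ are empty.
In the \emph{extended board}, every filler of row 3 receives an extra cell in $K$.
In addition, the pieces $X_i$ and $Y$ and all fillers of rows 3 and 2 receive an extra cell in $J$.
Thus, in the extended board, the cells of each piece lie in consecutive rows ending at row 1 or row 0.

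The next two lemmas hold for both boards and under both conventions.

\begin{lemma}\label{lem:end}
Suppose that play has reached the row-2 cell of $T_r$, and let $b_\ell$ be the number of pieces in $B_\ell$.
The player to move wins if and only if some $b_\ell$ is odd.
\end{lemma}

\begin{proof}
Call the row-1 cells of $Z,T_0,\dots,T_r,T_*$ \emph{switches}.
The switch of $Z$ is always visited.
The owner of the last visited switch wins, as in the endgame of mis\`ere Nim.
Indeed, every other remaining piece is then on its lowest cell, so the choice between a step and a skip determines who moves last.

Let $R$ be the player to move and $R'$ the opponent.
In row 2, player $R$ moves $T_r,\dots,T_0$, and $R'$ moves the fillers and $T_*$.

\smallskip\noindent
\textbf{Case 1: some $b_\ell$ is odd.}
Take the largest such $\ell$.
Player $R$ steps $T_\ell$ and skips the other $T_j$ with $j\geq1$.
When $R$ moves $T_0$, all fillers have left row 2.
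Apart from the switch of $T_0$, it is therefore settled which cells above the switch of $T_\ell$ will be visited.
By stepping or skipping $T_0$, player $R$ arranges to own the switch of $T_\ell$.
The number of cells visited between this switch and that of $T_*$ is $b_\ell+\dots+b_r$, which is odd.
So $R$ also owns the switch of $T_*$ if it is visited.
In either case $R$ owns the last visited switch.

\smallskip\noindent
\textbf{Case 2: every $b_\ell$ is even.}
When $R'$ moves $T_*$, the last visited switch above that of $T_*$ is settled, and so is its owner.
If the owner is $R'$, then $R'$ skips.
Otherwise $R'$ steps.
An even number of cells is visited between the two switches, so $R'$ then owns the switch of $T_*$.
In either case $R'$ wins.
\end{proof}

\begin{lemma}\label{lem:board}
The first player wins the board of $\Phi$ if and only if $\Phi$ is true.
\end{lemma}

\begin{proof}
Call the first player Eve and the second Adam.
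All cells of row 3 are visited.
There Eve moves the $X_i$ with odd $i$ and all the $U_o$ and $V_o$.
Adam moves the $X_i$ with even $i$, the fillers, and finally $Y$.
At the end of row 3, it is settled which cells of row 2 will be visited and who will own them.
Eve moves first in row 2, so Adam owns the row-2 cell of every $D_C$.

Declare $x_i$ to be true if Eve is to move just after play has passed the row-2 cell of $X_i$, whether or not that cell was visited.
The cells above it in row 2 are starting cells or cells of $X_1,\dots,X_{i-1}$.
Hence the player who moves $X_i$ in row 3 chooses the value of $x_i$ by stepping or skipping.
By the definition of $G_i$, Eve owns the row-2 cell of $D_o$ exactly when the literal $o$ is true.

Consider the last visited row-2 cell among the pieces with label $\ell$.
Such a cell exists because $D_\ell$ starts in row 2.
We say that its owner \emph{controls} $\ell$.
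When that cell is played, every other piece with label $\ell$ is in $B_\ell$ or off the board.
So the player who controls $\ell$ chooses the parity of $b_\ell$.

\smallskip\noindent
\textbf{Sufficiency.} ($\Phi$ is true $\implies$ Eve wins)

Eve chooses her variables so that $\varphi$ is satisfied, and makes the dummy variable $x_n$ true.
She then selects one true occurrence in each clause.
If $o$ is selected, she skips $U_o$ and steps $V_o$.
Otherwise she steps $U_o$ and skips $V_o$.

Since $x_n$ is true and $G_n$ is empty, Eve is to move at the beginning of $\prod_o(U_oV_o\,\fil)$.
Exactly two cells are visited in each factor, so she owns every visited row-2 cell of a piece $U_o$ or $V_o$.
She therefore controls each clause through its selected $V_o$, and each unselected occurrence through $U_o$.
She controls each selected occurrence through $D_o$.

Thus Eve controls all labels.
If she is going to own the row-2 cell of $T_r$, she makes every $b_\ell$ odd.
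Otherwise she makes every $b_\ell$ even.
She wins by Lemma~\ref{lem:end}.

\smallskip\noindent
\textbf{Necessity.} ($\Phi$ is false $\implies$ Adam wins)

Adam chooses his variables so that some clause $C$ is false.
With the last move of row 3, he steps or skips $Y$ so that he will own the row-2 cell of $T_r$.

Let $C$ have $q$ occurrences, and consider the $q+1$ labels formed by $C$ and these occurrences.
For each such label $\ell$, Adam owns the row-2 cell of $D_\ell$.
To control one of them, Eve must own the row-2 cell of a piece $U_o$ or $V_o$ with that label, where $o$ is in $C$.
The row-2 cells of $U_o$ and $V_o$ are adjacent, so she owns at most one of the two.
Hence she controls at most $q$ of the $q+1$ labels.
Adam controls a remaining label $\ell$, makes $b_\ell$ odd, and wins by Lemma~\ref{lem:end}.
\end{proof}

\subsubsection{Proof: The Hard Case}\label{sec:hard}

Let $k\geq2$ and $M=h-2\geq1$.
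We realize the extended board by a position of ratio at most $(M+1)/M$.
Let $N$ be the number of cells, and number the cells $\nu(c)=1,\dots,N$ from low to high.
Assign to each cell the weight
\[
w(c)=
\begin{cases}
M^2N & \text{in row 0},\\
M(M+1)N & \text{in row 1},\\
M(M+2)N+\nu(c) & \text{in row 2},\\
M(M+3)N+\nu(c) & \text{in row 3}.
\end{cases}
\]
A piece with cells $c_1<\dots<c_m$ becomes a heap of $M-1+m\leq h$ stones.
Each of its bottom $M$ stones weighs $w(c_1)/M$, which is $MN$ or $(M+1)N$.
The following stones weigh $w(c_2)-w(c_1),\dots,w(c_m)-w(c_{m-1})$.
Since the cells lie in consecutive rows, these differences also lie between $MN$ and $(M+1)N$.
So the ratio is as required.

Arrange the heaps from left to right in descending order of their row-1 cells, followed by the three fillers of row 0.
Size $M-1+j$ represents the cell $c_j$, and the heap then weighs $w(c_j)$.
A size below $M$ represents a piece that has left the board.
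Such a heap weighs at most $(M-1)(M+1)N<M^2N$.
Thus, while the board is not empty, the heaviest heap is the piece on the highest occupied cell.
From a lowest cell, every move leaves the board.
From any other cell, removing one stone is a step and removing more is a skip.
A skip is available because $k\geq2$ and the heap has at least two stones.

When play reaches row 0, all sizes are at most $M$.
The number $\alpha$ of heaps of size $M$ is the number of pieces in row 0, which is at least three.
Fact~\ref{fact:order} applies, because $(M-1)(M+1)/M<M$.
By Theorem~\ref{thm:known}, the outcome at this point is that of a game of $\alpha$ forced moves.
That game is taken in mis\`ere play if $M=1$ and the heaps are played under the mis\`ere convention, and in normal play otherwise.
The board game also has exactly $\alpha$ forced moves left.
By Lemma~\ref{lem:board}, our position is an N-position if and only if $\Phi$ is true.
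This proves the first statement of Theorem~\ref{thm:main}.

If $\rho>(h-1)/(h-2)$, hardness does not depend on the rule for ties.
Suppose that there are $q$ heaps.
Multiply all weights by a sufficiently large constant multiple of $q$, and add $q-i$ to the bottom stone of the $i$th heap.
The ratio stays below $\rho$, the order of play is unchanged, and no two nonempty heaps ever have the same weight.

\subsubsection{Two Lemmas for the Algorithm}\label{sec:affine}

The first lemma is the usual description of mis\`ere play as a sequential compound with a single move (see~\cite{su}).

\begin{lemma}\label{lem:misere}
Let $S$ be a nonempty position.
Obtain $S^+$ by adding, at the right end, a heap consisting of one stone of the smallest weight in $S$.
The mis\`ere outcome of $S$ equals the normal outcome of $S^+$.
\end{lemma}

\begin{proof}
The new stone is taken after all the others, by the player who would have no move in $S$.
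\end{proof}

The second lemma concerns a variant of Rivest's decision lists~\cite{rivest}.

\begin{definition}[affine list]
An \emph{affine list} is a sequence $(t_1,v_1),\dots,(t_q,v_q)$ of pairs of affine functions over $\mathbb{F}_2$, where $t_q$ is the constant $1$.
Its value at $z$ is $v_j(z)$ for the first $j$ with $t_j(z)=1$.
We call the $t_j$ its \emph{tests} and the $v_j$ its \emph{outputs}.
\end{definition}

\begin{lemma}\label{lem:affine}
Suppose that players $0$ and $1$ choose bits $z_1,\dots,z_m$ in this order.
The player who chooses $z_i$ is given by an affine function of $z_1,\dots,z_{i-1}$, and the winner is given by an affine list in $z_1,\dots,z_m$.
Then the player with a winning strategy can be found in polynomial time.
\end{lemma}

\begin{proof}
We eliminate the last bit $z=z_m$ without increasing the length of the list.
Let $f$ be the winner and $p$ the player who chooses $z$.
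Then $g=f+p+1$ equals $1$ exactly when that player wins.
If $z$ is chosen optimally, the winner is
\[
p+1+\bigl(g|_{z=0}\vee g|_{z=1}\bigr).
\]
An affine function can be added to a list by adding it to each output.
So it remains to turn a list for $g$ into a list for $g|_{z=0}\vee g|_{z=1}$.

Scan the list from the beginning.
As long as the tests do not involve $z$, replace each output that involves $z$ by $1$.
If no test involves $z$, we are done.
Otherwise, let $t_j=z+u$ be the first test that does, where $u$ is free of $z$.
When all earlier tests fail, the choice $z=u+1$ gives the value $v_j|_{z=u+1}$, and the choice $z=u$ passes to the rest of the list.
We therefore replace the $j$th pair by $(v_j|_{z=u+1},\,1)$ and substitute $u$ for $z$ in all later pairs.

After $m$ eliminations, the list is constant.
\end{proof}

\subsubsection{Proof: The Remaining Cases}\label{sec:easy}

By Lemma~\ref{lem:misere}, we need only consider normal play.
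For $k=1$, the outcome is given by the parity of the number of stones.
Assume from now on that $k\geq2$.
We may also assume $h\geq2$, and we put $M=h-2$.

Call a heap \emph{tall} if its size is $M+2$, \emph{medium} if its size is $M+1$, and \emph{short} otherwise.
Number the tall heaps in the order in which they must be played.
Let $z_i=1$ mean that the $i$th tall heap is made medium, and $z_i=0$ that it is made short.

If $h=2$, the short heaps are empty.
If $h\geq3$, then $M\rho<M+1$.
By Fact~\ref{fact:order}, no short heap is played until all heaps are short, and from then on the game is ordinary.
In both cases, the possible moves in tall and medium heaps come in a fixed order.
Each of them takes place either always or exactly when a particular earlier bit $z_i$ is $1$.
Hence the player who makes a given one of these moves is an affine function of the earlier bits.

If $h=2$, the length of the game is a constant plus $\sum_i z_i$, and Lemma~\ref{lem:affine} finishes the proof.
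Let $h\geq3$.
We call a position \emph{rich} if it has at least three heaps of size $M$.

\smallskip\noindent
\textbf{Case 1: the position is rich.}

By Theorem~\ref{thm:known}, the position reached when all heaps have become short is a P-position exactly when the number of heaps of size $M$ is even.

Suppose that $k\geq3$.
Whoever makes a heap short can leave either $M$ or $M-1$ stones in it.
So the player who makes the last such move wins.
This player is an affine function of the bits, and Lemma~\ref{lem:affine} applies.

Suppose that $k=2$.
A tall heap that is made short now gets exactly $M$ stones, while a medium heap can get $M$ or $M-1$.
A player who moves in the only medium heap can choose the size that wins if all remaining tall heaps are made short directly.
So the last player to move in a medium heap wins.
If no move is ever made in a medium heap, the winner is a constant that is easy to compute.
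This describes the winner by an affine list.
We go through the possible moves in medium heaps from last to first.
The test is $z_i$, or $1$ for a heap that is medium at the start, and the output is the player who makes the move.
The final pair has test $1$ and gives the constant.
Again Lemma~\ref{lem:affine} applies.

For every $k\geq2$, this analysis also gives two properties.
\begin{enumerate}
\item[(a)] Two rich positions that contain a medium heap and differ only in their short heaps have the same outcome.
\item[(b)] Adding four heaps of size $M$ to a rich position does not change its outcome.
\end{enumerate}
Here and below, added heaps consist of stones of the smallest weight.

\smallskip\noindent
\textbf{Case 2: there are at least nine medium heaps.}

Let $S$ be the position, and obtain the rich position $S^*$ by adding four heaps of size $M$.
We show that the winner of $S^*$ also wins $S$, so that Case 1 gives the outcome.

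She imagines that the four heaps are present and plays winning moves for the imagined position.
Whenever her move makes a heap short and leaves some medium heap on the table, she leaves exactly $M$ stones in the short heap.
This is legal, and by (a) it is still a winning move.

Consider the play up to the first moment at which no medium heap remains.
Suppose that $s$ of her moves make a heap medium and $t$ make a heap short.
At least $9+s$ moves are made in medium heaps, and at most $t$ of them are hers.
Her opponent makes at most $s+t+1$ moves.
Hence $9+s-t\leq s+t+1$, that is, $t\geq4$.
At least three of these $t$ moves leave a medium heap on the table, so the real position is now rich.
By (b), she wins it.

\smallskip\noindent
\textbf{Case 3: there are at most eight medium heaps.}

Suppose that the input has $q$ heaps.
The outcome of a reachable position is determined by the number of remaining tall heaps, the set of medium heaps, and the number of short heaps of each size.
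With at most eight medium heaps, there are $O(q^{h+9})$ possibilities for these data.
We evaluate them by backward induction.
Any option with nine medium heaps is evaluated by Case 2.
Since $h$ is fixed, this takes polynomial time.

\smallskip
Both statements of Theorem~\ref{thm:main} are now proved.

\section{Greedy Nim with Coins}

\subsection{The Rule of Greedy Nim with Coins}

In \emph{$k$-Bounded Greedy Nim with coins}, all stones in the $i$th heap have the same weight $w_i$.
Thus each heap consists of coins of one denomination, and a player takes between $1$ and $k$ coins from the most valuable heap.
The game can also be described without weights.
The size of the $i$th heap is then a multiple of $w_i$, its subtraction set is $\{w_i,2w_i,\dots,kw_i\}$, and the players must move in the largest heap.

\subsection{Theorem and Proof}

\begin{theorem}\label{thm:coins}
For each fixed $k$ with $2\leq k\leq\infty$, the game $k$-Bounded Greedy Nim with coins, with no bound on heap sizes or denominations, is PSPACE-complete in both normal and mis\`ere play.
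\end{theorem}

A heap of coins still has many moves after its piece has left the board.
The following lemma makes these moves irrelevant.
A \emph{penny heap} is a heap of coins of weight $1$.

\begin{lemma}\label{lem:penny}
Let $q=1$ if $k=\infty$, and $q=2k^2+1$ if $2\leq k<\infty$.
Suppose that the $q$ leftmost heaps are penny heaps of size $L\geq3$.
Suppose also that every other heap weighs less than $L-1$ and consists of coins of weight at least $2$.
Then the position is an N-position under both conventions.
\end{lemma}

\begin{proof}
For $k=\infty$, we use strategy stealing.
If taking one penny does not win, then the opponent has a winning reply, necessarily in the penny heap.
The first player could have reached the resulting position in one move.

Let $k$ be finite.
\emph{Stage $\ell$} consists of the moves made in penny heaps of size $\ell$.
These moves are consecutive, because the penny heaps are leftmost.
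Call a stage \emph{crowded} if it has at least $2k+1$ moves.
Stage $L$ is crowded, and the first player moves last in it because $q$ is odd.
We show by downward induction that she can move last in every stage $\ell\geq2$.

In a crowded stage $\ell$ she has at least $k$ moves before her last one.
She uses them to create a penny heap of each positive size among $\ell-1,\dots,\ell-k$.
If $\ell>k$, then at the end of this stage all $q$ penny heaps have one of these $k$ sizes.
So one of the next $k$ stages is crowded again.
It follows that, just before her last move of any stage $\ell\geq2$, there is already a penny heap of size $\ell-1$.

In that move she can take one or two pennies, and the two choices give stage $\ell-1$ positive lengths of different parities.
Between the two stages, each other heap of weight $\ell$ is played exactly once, and no other move is made.
She can therefore choose who moves last in stage $\ell-1$.
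For $\ell>2$, she chooses herself.
Stage 1 ends the game, since all other coins weigh at least $2$.
So for $\ell=2$ she makes the choice that wins under the given convention.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coins}]
We use the core board of $\Phi$.
Number its $N$ cells by $\nu$ as before, and put $\Lambda=10N^2$.
Give each cell $c$ an integer height $y(c)$ according to the following table.

\begin{center}
\begin{tabular}{ll}
\hline
Cell $c$ & $y(c)$\\
\hline
row 3, piece $X_i$ & $20\Lambda+\nu(c)$\\
row 3, piece $Y$ & $13\Lambda$\\
row 2, above $Y$ & $9\Lambda+N\nu(c)$\\
row 2, piece $Y$ & $6\Lambda$\\
row 2, below $Y$ & $5\Lambda+\nu(c)$\\
row 1 & $3\Lambda+\nu(c)$\\
row 0, piece $Z$ or a filler & $\Lambda$\\
\hline
\end{tabular}
\end{center}

For each piece with three cells, choose the missing height so that the three heights form an arithmetic progression.
The row-0 cells of $T_0,\dots,T_r,T_*$ then lie within $2N$ of $\Lambda$.
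A piece $U_o$ or $V_o$ with cells $c_1<c_2<c_3$ gets
\[
y(c_3)=15\Lambda+2N\nu(c_2)-\nu(c_1).
\]
These heights differ from one another by more than $N$ and have the same order as the corresponding cells in row 2.
Give each filler of row 3 a height one greater than that of the cell just below it.
The heights now respect the order of the board, except possibly within row 0.
The order there is immaterial, because all moves in row 0 are forced.

For a given piece, let $y$ be its lowest height and $\delta$ the common difference of its heights.
For a filler, put $\delta=21\Lambda$.
Inspection of the heights gives
\[
0<y\leq21\Lambda,\qquad \Lambda\leq\delta\leq21\Lambda,\qquad y-\delta\leq-2 .
\]
Let $H=(100\Lambda)^2$, and define
\[
j=\left\lfloor\frac{H+y}{\delta}\right\rfloor,\qquad
\delta'=\frac{H+y}{j},\qquad
w=\lceil H\delta'\rceil .
\]
Then $0\leq\delta'-\delta<\delta/j<1/10$ and $(j+2)/H<1/2$.
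If the piece has $m$ cells, represent it by a heap of $j+m-1$ coins of weight $w$.
For $t=0,1,2$ we have
\[
H+y+t\delta\ \leq\ \frac{(j+t)w}{H}\ <\ H+y+t\delta+1,
\qquad\text{while}\qquad
\frac{(j-1)w}{H}<H-1 .
\]
So the sizes $j,\dots,j+m-1$ represent the cells of the piece, in the correct order relative to the other pieces, and give weights greater than $H^2$.
Smaller sizes give weights below $H^2-H$ and represent a piece that has left the board.
From a cell other than the lowest, taking one coin is a step and taking more is a skip.

Finally, add at the left the penny heaps of Lemma~\ref{lem:penny}, with $L=H^2$.
They are first played when the board is empty, and the player to move then wins.
So the outcome is that of the core board in mis\`ere play.
All numbers are polynomial in $N$, and Lemma~\ref{lem:board} completes the reduction.
\end{proof}

\section{Weighted Greedy Subtraction and Octal Games}

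\subsection{The Rules of the Games}

A \emph{subtraction game} is given by a nonempty set $A$ of positive integers.
A move removes $t\in A$ stones from the top of a heap.

An \emph{octal game}~\cite{ww} is given by a code $0.d_1d_2\cdots$ with digits between $0$ and $7$.
We regard a heap as a row of stones.
A move removes $t\geq1$ consecutive stones and leaves $e\in\{0,1,2\}$ nonempty parts, which take the place of the heap.
It is allowed if the binary digit of $d_t$ with value $2^e$ is $1$.

The set $A$ and the code may be infinite.
In the \emph{weighted greedy version} of either game, a player must move in the heaviest heap among those that have a move.

\subsection{Theorem and Proof}

\begin{definition}
A heap size is \emph{neutral} if all complete plays from a single heap of that size have lengths of the same parity.
A game is \emph{neutral} if every size is neutral.
\end{definition}

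In a neutral game, the winner is found by adding these parities over all heaps.
Neither the weights nor the choices of the players matter.

\begin{theorem}\label{thm:octal}
Let $\Gamma$ be a subtraction game or an octal game that is not neutral.
Then there is a constant $h$ such that the weighted greedy version of $\Gamma$, on heaps of size at most $h$ with arbitrary weights, is PSPACE-complete in both normal and mis\`ere play.
\end{theorem}

\begin{proof}
We first find positive integers $a$ and $p\leq s$ with the following properties.
Mark the $p$th stone from the bottom of a heap.
\begin{enumerate}
\item[(1)] Every move either removes the marked stone or leaves it in a bottom segment that is shorter than the heap by at least $a$.
\item[(2)] A heap of size $s$ has a move, and heaps of sizes $p,\dots,s-1$ have none.
\item[(3)] Heaps of sizes $s+a$ and $s+2a$ have a move that shortens the marked part by exactly $a$.
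They also have a move that shortens it by more or removes the marked stone.
\end{enumerate}

For a subtraction game, let $a=\min A$.
Since the game is not neutral, $A$ has an element $b>a$.
We take $p=s=b$.

For an octal game, some move leaves a nonempty part, since otherwise the game would be neutral.
Let $a$ be the minimum of the numbers $t$ for which $d_t$ allows one part and the numbers $t+1$ for which $d_t$ allows two parts.
If $d_a$ allows one part, take $p=1$.
Then $a$ stones can be removed from either end of any heap of size greater than $a$.
Otherwise take $p=2$.
In this case $a\geq2$, the digit $d_{a-1}$ allows two parts, and every move that leaves one part removes more than two stones.
Hence the marked stone can never survive in a part that lacks the bottom stone.
In any heap of size greater than $a$, it can be removed by taking stones $2,\dots,a$.
In both cases, let $s$ be the least size that is at least $p$ and has a move.
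Properties (1)--(3) follow.

Now take the core board of $\Phi$, with its $N$ cells numbered by $\nu$.
Let $f$ be the least size that is not neutral, and put $L=s+2a+1$ and $w=L(N+1)$.
A piece with cells $c_1<\dots<c_m$ becomes a heap of $s+(m-1)a$ stones, each of weight $1$ at first.
Add $fw+L\nu(c_1)$ to the weight of the marked stone.
For $2\leq j\leq m$, add $L(\nu(c_j)-\nu(c_{j-1}))$ to the weight of stone number $s+(j-1)a$.

A bottom segment of size $x$, where $s+(j-1)a\leq x<s+ja$, weighs $fw+L\nu(c_j)+x$.
If it has a move, it represents the cell $c_j$.
Since $x<L$, these weights respect the order of the board.
The piece has left the board once its marked stone is removed or lies in a part with no move.
By (1)--(3), the moves of the marked part are those of a piece.
Every part without the marked stone weighs less than $w$.

Add one more heap, consisting of $f$ stones of weight $w$.
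It is first played when the board is empty, and it is played to the end before any lighter part is touched.
All sizes below $f$ are neutral, so the first move in this heap fixes the parity of the number of moves made in it.
Both parities are available because $f$ is not neutral.
The player who makes that move therefore chooses who starts on the lighter parts, and wins under either convention.

The outcome is thus that of the core board in mis\`ere play.
Lemma~\ref{lem:board} proves the theorem with $h=\max\{f,s+2a\}$.
\end{proof}

Theorem~\ref{thm:octal} applies to Kayles ($0.77$), to Dawson's Chess ($0.137$) and to the octal form of Treblecross ($0.007$).
In these games the sizes $2$, $3$ and $6$, respectively, are not neutral.

A subtraction game is neutral exactly when every element of $A$ is an odd multiple of $a=\min A$.
Indeed, a heap of size $x$ has a play of length $\lfloor x/a\rfloor$.
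So the game is neutral if and only if $\lfloor x/a\rfloor-\lfloor(x-t)/a\rfloor$ is odd for all $t\in A$ and $x\geq t$.
This difference is $t/a$ if $a$ divides $t$, and takes two consecutive values otherwise.

\section{Conclusion}

\subsection{Results}

For fixed $k\geq2$ and heaps of at most $h\geq3$ stones, weighted $k$-Bounded Greedy Nim passes from polynomial time to PSPACE-completeness exactly at the weight ratio $(h-1)/(h-2)$.
The threshold is the same for every such $k$ and for both conventions.
It tends to $1$ as $h$ grows.
Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, the efficient solutions of~\cite{an,xz,oys} for heaps of arbitrary size do not extend to any fixed positive tolerance in the weights.
With unrestricted weights, the greedy rule also makes heaps of identical coins hard, as well as every subtraction game and every octal game that is not neutral.

\subsection{Future work}

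Our reductions need unequal weights.
They do not settle the question, raised in~\cite{an,oys}, of computing the Grundy values of ordinary Greedy Nim efficiently.
The reduction for coins uses many denominations and many coins per heap, and we do not know whether either number can be bounded by a constant.
We also do not know the complexity of greedy play without weights when all heaps share one subtraction set that is part of the input, even when this set is $\{k-1,k\}$.

\end{document}
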